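# The Density Gap in Preiss's Theorem Is Exponential in the Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Preiss proved that a measure on $\mathbb R^D$ is $m$-rectifiable once its upper and lower $m$-densities differ by a sufficiently small factor. How the best factor $\mathfrak c(m,D)$ behaves for large $D$ has remained open. We show that for every fixed $m\ge2$, the gap $\mathfrak c(m,D)-1$ lies between two exponentials in the codimension $D-m$. The lower bound needs only a hypothesis on the Gaussian-smoothed density, and it also quantifies Marstrand's theorem on non-integer dimensions. Our analysis reverses the local Fisher geometry of Gu, Mardani, Lee, Zou and Lerman. For an almost uniform measure, the scores at different noise levels are almost orthogonal, so at most $D$ of them can be large. A small score forces flatness, and flatness persists at finer scales with constants independent of $D$.

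## 1 Introduction

A central theorem of geometric measure theory recovers the shape of a measure from the masses of balls. Preiss [12] proved that if $\mu(B(x,r))/r^m$ has a positive finite limit almost everywhere, then $\mu$ is $m$-rectifiable. He also proved that the limit need not exist exactly. It suffices that the upper and lower limits differ by a factor smaller than a threshold $\mathfrak c(m,D)>1$.

For $m=1$ the threshold is at least $1.01$ in every ambient dimension [10]. In contrast, Preiss showed that $\mathfrak c(2,D)\to1$ as $D\to\infty$. The open problems collected by De Lellis and Kirchheim [2, §10.1] ask for the optimal constants and their behavior in large dimension. Preiss obtains $\mathfrak c(m,D)>1$ by compactness, which gives no rate, and we know of no earlier quantitative lower bound for $2\le m<D$.

We determine the large-dimension behavior using an idea from the study of latent diffusion models. Gu et al. [4] split the Fisher geometry of a smoothed measure into a tangential part and a universal contribution of the $D-m$ normal directions. On a curved support they localize at the diffusion scale, express the Hessian of the log-density as a posterior covariance, and bound the error through the reach. We argue in the opposite direction. We assume only that the smoothed density has the size dictated by the normal directions, and we deduce a reach-type inequality.

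This paper makes three contributions:

1. **The Order of the Gap:** For fixed $m\ge2$, the quantity $-\log(\mathfrak c(m,D)-1)$ is comparable to $D-m$ for large $D$ (Corollary 3.2). The lower bound on the gap is the main result.
2. **Score Orthogonality:** The ambient dimension enters through a single rank bound on the scores at different noise levels (§3.1).
3. **Dimension-Free Stability:** Flatness of an almost uniform measure improves at smaller scales, uniformly in $D$ (§3.2). This yields a rectifiability criterion whose constants do not depend on $D$.

## 2 Background

**Densities and Rectifiability.** Let $m>0$ be real and let $\omega_m=\pi^{m/2}/\Gamma(m/2+1)$. The densities $\Theta^*(x)$ and $\Theta_*(x)$ are the upper and lower limits of $\mu(B(x,r))/(\omega_mr^m)$ as $r\to0$. For integer $m$, the measure $\mu$ is *$m$-rectifiable* if $\mu\ll\mathcal H^m$ and countably many Lipschitz images of $\mathbb R^m$ carry $\mu$.

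The constant $\mathfrak c(m,D)$ is the supremum of those $t$ for which every Radon measure on $\mathbb R^D$ with $0<\Theta^*\le t\,\Theta_*<\infty$ almost everywhere is $m$-rectifiable. The question is local, so we take $\mu$ finite.

**The Normal-Direction Baseline.** Let $p_\tau$ be the density of $\mu*\mathcal N(0,\tau I_D)$. Dividing out the contribution of $D-m$ normal directions gives
$$F_\tau(x):=(2\pi\tau)^{(D-m)/2}p_\tau(x)=(2\pi\tau)^{-m/2}\int e^{-|x-y|^2/2\tau}\,d\mu(y).$$
For Lebesgue measure on an $m$-plane, $F_\tau=1$ on that plane. Let $G^*(x)$ and $G_*(x)$ be the upper and lower limits of $F_\tau(x)$ as $\tau\to0$. Since $F_\tau(x)$ is a weighted average of the ratios $\mu(B(x,r))/(\omega_mr^m)$,
$$\Theta_*\le G_*\le G^*\le\Theta^*.\tag{1}$$

**Localization at the Diffusion Scale.** Fix $x$ and $r=\sqrt\tau$. Draw $y$ from the probability measure proportional to $e^{-|x-y|^2/2\tau}d\mu(y)$, and put $Z=(y-x)/r$. The Tweedie identities express the normalized score and Hessian as
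$$b_r(x):=r\nabla\log p_\tau(x)=\mathbb EZ,\qquad \mathbf C_r(x):=I+\tau\nabla^2\log p_\tau(x)=\operatorname{Cov}Z.$$
Differentiating $F_\tau$ in $\tau$ gives
$$\underbrace{\operatorname{Tr}\mathbf C_r(x)}_{\text{Posterior Spread}}+\underbrace{|b_r(x)|^2}_{\text{Score Energy}}=m+2\tau\,\partial_\tau\log F_\tau(x).\tag{2}$$

**Results Used.** Write $T_{x,r}(y)=(y-x)/r$. A *tangent measure* of $\mu$ at $x$ is a nonzero weak limit of measures $a_k(T_{x,r_k})_\#\mu$ with $a_k>0$ and $r_k\to0$. Besides standard covering and differentiation theorems, we use two results from geometric measure theory.

- **(T)** For $\mu$-almost every $x$, if $\nu$ is a tangent measure at $x$ and $z\in\operatorname{supp}\nu$, then $(T_{z,1})_\#\nu$ is also a tangent measure at $x$. This is due to Preiss [12]; see [8, Theorem 14.16].
- **(BF)** If $E$ is compact and purely $m$-unrectifiable, with $\mathcal H^m(E)<\infty$, then its projection onto almost every $m$-plane is $\mathcal H^m$-null. This is the Besicovitch–Federer theorem [8, Theorem 18.1].

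**Standing Conventions.** Balls are closed. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $m$, and never on $D$.

## 3 Analysis of Rectifiability via the Score

We work under the hypothesis
$$0<G^*(x)\le(1+\varepsilon)\,G_*(x)<\infty\quad\text{for $\mu$-almost every }x.\tag{H}$$
By (1), it follows from the same hypothesis on $\Theta^*$ and $\Theta_*$. This section states the results, and Appendix B contains the proofs.

**Theorem 3.1 (Exponential Density Gap).** *For every real $m>0$ there is $C_m<\infty$ with the following property. If $D>m$ and a nonzero finite measure $\mu$ on $\mathbb R^D$ satisfies (H) with $\varepsilon\le e^{-C_mD}$, then $m$ is an integer and $\mu$ is $m$-rectifiable.*

For integers $D>m$ we have $D\le(m+1)(D-m)$. Combining the theorem with the example in §4 therefore gives the order of the gap.

**Corollary 3.2.** *For every integer $m\ge2$ there is $C_m'<\infty$ such that, for all $D\ge m+6$,*
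$$e^{-C_m'(D-m)}\le\mathfrak c(m,D)-1\le3\cdot2^{-(D-m)/2}.$$

The dependence on $D$ disappears when the score is small.

**Theorem 3.3 (Dimension-Free Criterion).** *For every integer $m\ge1$ there is $\varepsilon_m>0$ such that the following holds for all $D>m$. If $\mu$ satisfies (H) with $\varepsilon=\varepsilon_m$, and $\limsup_{r\to0}|b_r(x)|\le\varepsilon_m$ almost everywhere, then $\mu$ is $m$-rectifiable.*

### 3.1 Scores at Different Noise Levels

Under (H), the blow-ups of $\mu$ at almost every point are multiples of measures of the following kind (Lemma B.4).

**Definition 3.4.** Let $\varepsilon\le1/2$. A nonzero Radon measure $\nu$ with support $\Sigma$ is *$\varepsilon$-uniform* if its function $F$ satisfies $|F_\tau(x)-1|\le\varepsilon$ for all $x\in\Sigma$ and $\tau>0$. Its *flatness* at $x\in\Sigma$ and scale $r$ is
$$\beta_\nu(x,r):=\min_V\ \sup_{y\in\Sigma}\ \frac{\operatorname{dist}(y-x,V)}{r+|y-x|^2/r},$$
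where $V$ ranges over linear subspaces of dimension $\lfloor m\rfloor$.

The bound $\beta_\nu(x,r)\le\delta$ is the reach inequality used in [4], for a reach of order $r/\delta$, with an added tolerance $\delta r$.

**Proposition 3.5 (Score Orthogonality).** *Let $\nu$ be $\varepsilon$-uniform on $\mathbb R^D$ with $\varepsilon\le c$, and let $0<\gamma<1$.*

*(a) For $x\in\Sigma$ and $\rho\le r$,*
$$|\langle b_r(x),b_\rho(x)\rangle|\le C\left(\frac\rho r+\varepsilon\,\frac r\rho\right).$$

*(b) If $\varepsilon\le(c\gamma^2)^{2D}$, there are $x\in\Sigma$ and $r>0$ such that $|b_r|\le\gamma$ on $\Sigma\cap B(x,r)$.*

*(c) If $x\in\Sigma$ and $|b_r|\le\gamma$ on $\Sigma\cap B(x,r)$, then $\beta_\nu(x,\sqrt\gamma\,r)\le C\sqrt\gamma$.*

### 3.2 Stability Theorems for Flatness

The next result carries flatness from one scale to all smaller scales.

**Proposition 3.6 (Improvement of Flatness).** *Let $m$ be an integer. There are $\theta,\delta_0\in(0,1)$, depending only on $m$, such that each $\delta\in(0,\delta_0]$ admits $\varepsilon=\varepsilon(m,\delta)>0$ with the following property. For every $D$ and every $\varepsilon$-uniform measure $\nu$ on $\mathbb R^D$,*
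$$\beta_\nu(x,r)\le\delta\quad\Longrightarrow\quad\beta_\nu(x,\theta r)\le\delta/2.$$

Flat blow-ups then give rectifiability, by a form of the Marstrand–Mattila criterion that is uniform in $D$.

**Proposition 3.7 (Flat Blow-Ups).** *Let $m$ be an integer. There is $\delta_1>0$, depending only on $m$, with the following property. If $\mu$ satisfies (H) with $\varepsilon\le c$, and at almost every point every tangent measure $\nu$ has $\beta_\nu(0,1)\le\delta_1$, then $\mu$ is $m$-rectifiable.*

**Geometric Interpretation of the Gap.** The support of an almost uniform measure lies close to a level set of $p_\tau$. A large score at scale $r$ is normal to that level set, and its direction is unavailable to the support until the scale falls below about $\sqrt\varepsilon\,r$. An unrectifiable measure must keep producing large scores. It therefore occupies at least $c\log(1/\varepsilon)$ directions at once.

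## 4 Sharpness in a Cantor Setting

The upper bound in Corollary 3.2 is elementary. It is in the spirit of Preiss's example for $\mathfrak c(2,D)\to1$, and we do not claim it as new.

**Setup.** Let $k=D-m+2\ge8$ and $\lambda=2^{-k/2}\le1/16$. Encode a sequence $\omega$ of independent fair bits as
$$X(\omega)=\sum_{j\ge1}\omega_j2^{-j/2}e_{j\bmod k}\in\mathbb R^k.$$
Let $\mu_0$ be the law of $X$, and let $\mu$ be its product with Lebesgue measure on $[0,1]^{m-2}$.

**Results.** Put $d(\omega,\omega')^2=\sum_j|\omega_j-\omega_j'|2^{-j}$. For fixed $\omega$ and random $\omega'$, this is uniform on $[0,1]$.

Consider one residue class modulo $k$, and let $j$ be its first index at which the two sequences differ. The class contributes between $2^{-j}$ and $2^{-j}/(1-\lambda^2)$ to $d^2$. The corresponding coordinates of $X$ differ by between $2^{-j/2}\frac{1-2\lambda}{1-\lambda}$ and $2^{-j/2}\frac1{1-\lambda}$. Summing over classes,
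$$\frac{(1-\lambda^2)(1-2\lambda)^2}{(1-\lambda)^2}\,d^2\le|X(\omega)-X(\omega')|^2\le\frac{d^2}{(1-\lambda)^2}.$$
The ratio of the two constants is at most $1+5\lambda$. Hence, for some $a>0$, we have $ar^2\le\mu_0(B(x,r))\le(1+5\lambda)ar^2$ for all $x\in\operatorname{supp}\mu_0$ and all small $r$. By Fubini's theorem, $\mu$ satisfies $0<\Theta^*\le(1+5\lambda)\Theta_*<\infty$ almost everywhere.

Each of the first $k$ coordinates takes values in a Lebesgue-null Cantor set. So $\operatorname{supp}\mu$ has null projection onto every coordinate $m$-plane. By the area and Cauchy–Binet formulas, it contains no rectifiable set of positive $\mathcal H^m$ measure. Thus $\mu$ is not rectifiable, and $\mathfrak c(m,D)-1\le5\lambda\le3\cdot2^{-(D-m)/2}$.

## 5 Conclusions

For every fixed $m\ge2$, the density gap in Preiss's theorem decays exponentially in the codimension. Both bounds come from the same count: an almost uniform unrectifiable measure needs a new direction for every bounded range of scales. The rest of the argument is independent of the ambient dimension.

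We have not determined the exact values of $\mathfrak c(m,D)$ or the base of the exponential, and we have not tracked how $C_m$ depends on $m$. For non-integer $m$, we do not know whether the exponential order in Theorem 3.1 is sharp.

# Appendix

Appendix A discusses earlier work and identifies the ideas we borrow. Appendix B proves the statements of §3.

## A Related Works

Marstrand [6] proved that a positive finite density can exist almost everywhere only in integer dimension. His touching-point and center-of-mass argument is the model for Lemma B.3. The covering argument for Proposition 3.7 is that of Marstrand [5] and Mattila [7], of which Preiss [12] gave an approximate version. We include a proof to show that its constants are independent of $D$.

The overall plan is due to Preiss [12]: find one flat tangent measure, show that flatness passes to smaller scales, and conclude by a continuity argument. Gaussian moments are also central to his proof. Tolsa [15] followed a related plan for exactly uniform measures, finding flat balls through Riesz transforms. Quantitative moment estimates under Hölder density conditions appear in [1, 13]. Mattila and Preiss [9] showed that vanishing centers of mass lead to flatness, which is the qualitative precursor of Proposition 3.5(c) and Theorem 3.3.

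In the diffusion literature, Stanczuk et al. [14] use the fact that scores near a manifold point in normal directions. Gu et al. [4] compute the normal contributions $(D-m)/\tau$ and $(D-m)/\tau^2$ to the Fisher information and its rate, and bound the local curvature corrections to the latter. Both works assume that a manifold is given.

Two steps here are new to our knowledge. The first is the rank bound across noise levels, which costs one constant factor per ambient dimension. The second is Proposition 3.6. It replaces Preiss's expansion of moments at infinity with a positivity argument for band-limited kernels, followed by a commutator iteration of the kind used in elliptic regularity.

## B Supplementary Derivations and Proofs

The rescaling $\nu\mapsto r^{-m}(T_{x,r})_\#\nu$ preserves $\varepsilon$-uniformity, and we use it freely. Once a subspace $V$ is fixed, $P$ denotes the orthogonal projection onto $V$, and $Q=I-P$.

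### B.1 Estimates at the Diffusion Scale

**Lemma B.1.** *Let $\nu$ be $\varepsilon$-uniform.*

*(a) We have $\nu(B(x,r))\le Cr^m$ for all $x$, and $\nu(B(x,r))\ge cr^m$ for $x\in\Sigma$.*

*(b) If $W$ is an affine $k$-plane with $k<m$, and $0<\eta\le1$, then the points of $B(x,r)$ within $\eta r$ of $W$ have measure at most $C\eta^{m-k}r^m$.*

*(c) Given $\kappa>0$, if $\varepsilon$ is small in terms of $m$ and $\kappa$ only, then $|\nu(B(x,r))/(\omega_mr^m)-1|\le\kappa$ for all $x\in\Sigma$ and $r>0$.*

*Proof.* (a) For $x\in\Sigma$ we have $\nu(B(x,r))\le Cr^mF_{r^2}(x)$. Doubling the radius handles arbitrary centers. By this upper bound, the complement of $B(x,Ar)$ contributes at most $1/4$ to $F_{r^2}(x)$, for some $A=A(m)$. Since $F_{r^2}(x)\ge1/2$, the lower bound follows.

(b) The set is covered by $C\eta^{-k}$ balls of radius $2\eta r$.

(c) Take $x=0$, $r=1$, and any sequence of $\varepsilon_i$-uniform measures with $\varepsilon_i\to0$, in arbitrary dimensions. Their images under $y\mapsto|y|^2$ are measures on $[0,\infty)$ whose Laplace transforms converge pointwise to that of $d(\omega_mt^{m/2})$. By the continuity theorem for Laplace transforms [3, §XIII.1], the masses of $[0,1]$ converge to $\omega_m$. ∎

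**Lemma B.2.** *Let $\nu$ be $\varepsilon$-uniform, let $x,y\in\Sigma$, and put $u=(y-x)/r$. The variable $Z$ at $(x,r)$ satisfies $\mathbb Ee^{2|Z|}\le C$, and*
$$|\langle b_r(x),u\rangle|\le C(\varepsilon+|u|^2),\tag{3}$$
$$|b_r(y)-b_r(x)-(\mathbf C_r(x)-I)u|\le C|u|^2,\tag{4}$$
$$\operatorname{Tr}\mathbf C_r(x)\le m+C\sqrt\varepsilon.\tag{5}$$

*Proof.* The moment bound follows from Lemma B.1(a). It bounds $|b_r|$ and $\|\mathbf C_r\|_{\rm op}$ on $\Sigma$, which gives (3) and (4) for $|u|\ge1$.

For $|v|\le1$, set
$$\Lambda(v)=\log\frac{F_{r^2}(x+rv)}{F_{r^2}(x)}=\log\mathbb Ee^{\langle v,Z\rangle}-\frac{|v|^2}2.$$
The derivatives of the first term on the right are cumulants of a tilted law of $Z$. So the second and third derivatives of $\Lambda$ are bounded by $C$ as multilinear forms. Moreover $\nabla\Lambda(v)=b_r(x+rv)$ and $\nabla^2\Lambda(0)=\mathbf C_r(x)-I$. For $|u|\le1$ we have $|\Lambda(u)|\le4\varepsilon$, and Taylor's theorem gives (3) and (4).

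As a function of $\log\tau$, the quantity $\log F_\tau(x)$ is bounded by $2\varepsilon$ in absolute value. Its second derivative, $\frac14\operatorname{Var}|Z|^2-\frac12\mathbb E|Z|^2$, is bounded by $C$. Its first derivative is therefore bounded by $C\sqrt\varepsilon$, and (2) gives (5). ∎

### B.2 Proof of Proposition 3.5

**Step 1: Orthogonality.** Average (3) over $y=x+\rho Z$, with $Z$ taken at $(x,\rho)$. This gives
$$\frac\rho r\,|\langle b_r(x),b_\rho(x)\rangle|\le C\left(\varepsilon+\frac{\rho^2}{r^2}\right),$$
which is (a).

**Step 2: The rank bound.** Let $M=C_1/\gamma^2$ with $C_1=C_1(m)$ large, let $r_j=M^{-j}$, and assume $\varepsilon\le M^{-2D}$. Suppose the conclusion of (b) fails. Starting from any $x_{-1}\in\Sigma$, choose successively
$$x_j\in\Sigma\cap B(x_{j-1},r_j)\quad\text{with}\quad|b_{r_j}(x_j)|>\gamma,\qquad j=0,\dots,D.$$
Then $|x_D-x_j|\le2r_j/M$. By (4), the vectors $v_j=b_{r_j}(x_D)$ satisfy $|v_j|\ge\gamma-C/M\ge\gamma/2$. By (a),
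$$|\langle v_i,v_j\rangle|\le C\big(M^{-|i-j|}+\varepsilon M^{|i-j|}\big)\le2CM^{-|i-j|}.$$
In each row of the Gram matrix, the off-diagonal entries have absolute sum at most $8C/M<\gamma^2/4$. The matrix is strictly diagonally dominant, so $v_0,\dots,v_D$ are linearly independent in $\mathbb R^D$. This contradiction proves (b).

**Step 3: The Hessian selects a plane.** Let $k=\lfloor m\rfloor$, and let $V$ be spanned by eigenvectors for the $k$ largest eigenvalues of $\mathbf C_r(x)$. By (5), every other eigenvalue is at most $(m+C\sqrt\varepsilon)/(k+1)\le1-c$. For $y\in\Sigma$ and $u=(y-x)/r$, we obtain
$$c|Qu|\le|(\mathbf C_r(x)-I)u|\le2\gamma+C|u|^2.$$
The second inequality follows from (4) when $|u|\le1$, and from the bound on $\mathbf C_r(x)$ otherwise. With $\rho=\sqrt\gamma\,r$, this reads
$$|Q(y-x)|\le C\sqrt\gamma\,\big(\rho+|y-x|^2/\rho\big),$$
which is (c). ∎

### B.3 Flat Supports Have No Large Holes

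**Lemma B.3.** *Let $m$ be an integer, let $\nu$ be $\varepsilon$-uniform with $\varepsilon\le c$ and $0\in\Sigma$, and let $V$ be an $m$-dimensional subspace. If $\delta>0$ and $|Qy|\le\delta(1+|y|^2)$ on $\Sigma$, then $\operatorname{dist}(v,\Sigma)\le C\delta(1+|v|^2)$ for every $v\in V$.*

*Proof.* Let $a=a(m)>0$ be small, and assume $\varepsilon\le a^2$.

*Claim.* Suppose $x\in\Sigma$ and $|Q(y-x)|\le a^4h$ on $\Sigma\cap B(x,h)$. Then for each unit vector $e\in V$, some $y\in\Sigma\cap B(x,h)$ satisfies $|P(y-x)-he|<h$.

To prove the claim, normalize $x=0$ and $h=1$. If it fails, then every $y\in\Sigma$ satisfies
$$\langle y,e\rangle\le|y|^2,\qquad|Qy|\le a^4+|y|^2.$$
For $Z$ at $(0,a)$, it follows that $\mathbb E\langle Z,e\rangle_+\le Ca$ and $\mathbb E|QZ|\le Ca$. By Lemma B.1(a,b), $\mathbb E\operatorname{dist}(Z,V\cap e^\perp)\ge c$. Hence $b=b_a(0)$ satisfies $\langle b,e\rangle\le-c+Ca$, and so $|Pb|\ge c/2$.

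For $y\in\Sigma\cap B(0,a^2)$, inequality (3) gives $|\langle b,y\rangle|\le Ca^3$, while $|Qy|\le a^4$. Thus $\Sigma\cap B(0,a^2)$ lies within $Ca^3$ of the $(m-1)$-plane $V\cap(Pb)^\perp$. For small $a$ this contradicts Lemma B.1(a,b), and the claim follows.

Now put $R=1+|v|$ and $h=34a^{-4}\delta R^2$. If $h\ge R$, then $\operatorname{dist}(v,\Sigma)\le|v|\le h$. Otherwise, let $x$ minimize $|Px-v|$ over $\Sigma\cap B(0,4R)$. On this set $|Qy|\le17\delta R^2=a^4h/2$. Comparison with $0$ gives $|Px|\le2R$, so $B(x,h)\subset B(0,4R)$.

If $|Px-v|\ge h$, the claim with $e$ pointing from $Px$ to $v$ contradicts minimality. Hence $|x-v|\le2h$. ∎

### B.4 Proof of Proposition 3.6 (Improvement of Flatness)

Normalize $x=0$ and $r=1$, and choose $V\cong\mathbb R^m$ with $|Qy|\le\delta(1+|y|^2)$ on $\Sigma$. Choose $\varepsilon$ so that Lemma B.3 applies and Lemma B.1(c) holds with $\kappa=\delta^4$.

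**Step 1: Project onto the plane.** Put $f(y)=Qy/\delta$, $\Sigma'=\Sigma\cap B(0,1/(2\delta))$ and $\langle u\rangle=1+|u|$. For $\delta\le1/2$ and $y\in\Sigma'$, we have $|y|\le2|Py|+1$ and $|f(y)|\le4\langle Py\rangle^2$. Define three measures on $V$:
$$\bar\nu=P_\#(\nu|_{\Sigma'}),\qquad\mathbf f=P_\#(f\,\nu|_{\Sigma'}),\qquad q=P_\#(|f|^2\nu|_{\Sigma'}).$$
The second takes values in $V^\perp$. Each has total variation at most $Ct^{m+4}$ on $B(0,t)$ for $t\ge1$.

We write $O^*(t)$ for a function of $u\in V$ bounded by a constant times $t\langle u\rangle^{2m+12}$. The constant may depend on $m$ and on the kernels involved, but not on $\nu$, $\delta$ or $D$. The exponent $2m+12$ accommodates all the polynomial factors accumulated below.

By Lemma B.3, each $v\in V$ lies within $\min\{|v|,C\delta\langle v\rangle^2\}$ of $P\Sigma'$. Indeed, use a nearest point of $\Sigma$ if $|v|\le1/(4\delta)$, and the origin otherwise. A bound for a function $G$ on $P\Sigma'$ therefore extends to $v$ with an error of at most
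$$C\delta\langle v\rangle^2\sup_{|u|\le2|v|}|\nabla G(u)|.\tag{6}$$

**Step 2: Expand a radial kernel.** Let $\Phi(u)=\phi(|u|^2)$ be a radial Schwartz function on $V$. By the choice of $\varepsilon$,
$$\int\phi(|x-y|^2)\,d\nu(y)=\int_V\Phi+O(\delta^4),\qquad x\in\Sigma.$$
Take $x\in\Sigma'$. The points $y\notin\Sigma'$ contribute $O(\delta^4)$ if $|x|\le1/(4\delta)$, and $O(1)=O(\delta^4\langle Px\rangle^4)$ otherwise. For $y\in\Sigma'$, write
$$|x-y|^2=|Px-Py|^2+\delta^2|f(x)-f(y)|^2$$
and expand $\phi$ to first order. The remainder integrates to $O(\delta^4\langle Px\rangle^{m+8})$. Therefore
$$\Phi*\bar\nu(Px)+\delta^2\int_{\Sigma'}\phi'(|Px-Py|^2)\,|f(x)-f(y)|^2\,d\nu(y)=\int_V\Phi+O^*(\delta^4).\tag{7}$$
Put $G=\Phi*\bar\nu-\int_V\Phi$. Since $\nabla G=O^*(1)$, equations (7) and (6) give
$$G=O^*(\delta^2)\ \text{ on }P\Sigma',\qquad G=O^*(\delta)\ \text{ on }V.\tag{8}$$
If $\widehat\Phi$ has compact support, then $G=G*\Psi$ for a fixed Schwartz function $\Psi$, so $\nabla G=O^*(\delta)$. A second use of (6) gives $G=O^*(\delta^2)$ on $V$. Convolving with $\nabla\Psi$ once more, we obtain
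$$G,\ \nabla G=O^*(\delta^2)\quad\text{on }V.\tag{9}$$

**Step 3: A nonnegative band-limited function.** Fix a radial Schwartz function $K$ with $0\le\widehat K\le1$, with $\widehat K=1$ on $B(0,1)$, and with $\widehat K=0$ outside $B(0,2)$. For $j\ge0$, put $K_j(u)=4^{jm}K(4^ju)$ and $f_j=K_j*\mathbf f$.

Let $\Phi_j(u)=\phi_j(|u|^2)$ be the Schwartz function with $\phi_j'(|u|^2)=K_j(u)$. From $\nabla\Phi_j=2uK_j$ we get $\xi\,\widehat\Phi_j=2\nabla\widehat K_j$. So $\widehat\Phi_j$ is supported in the annulus $4^j\le|\xi|\le2\cdot4^j$. In particular $\int_V\Phi_j=0$.

Apply (7) to $\Phi_j$, divide by $\delta^2$, and expand the square. By (8), $K_j*\bar\nu(Px)=1+O^*(\delta^2)$. Hence, for $x\in\Sigma'$,
$$|f(x)-f_j(Px)|^2=W_j(Px)+O^*(\delta^2),\tag{10}$$
where
$$W_j:=|f_j|^2-K_j*q-\delta^{-2}\,\Phi_j*\bar\nu.$$
By (9), both $W_j$ and $\nabla W_j$ are $O^*(1)$. The left side of (10) is nonnegative, so (6) gives
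$$W_j\ge-O^*(\delta)\quad\text{on }V.\tag{11}$$

**Step 4: Integrate against a low-frequency weight.** Let $N=4m+20$. Choose a nonzero real Schwartz function $\zeta$ with spectrum in $B(0,1/4)$, and set $\chi=\langle\cdot\rangle^{-N}*\zeta^2$. Then $\chi\asymp\langle u\rangle^{-N}$, $|\nabla\chi|\le C\chi$, and $\chi$ has spectrum in $B(0,1/2)$.

Write $\|\cdot\|$ for the norm of $L^2(\chi\,du)$. Below, $o(1)$ tends to zero as $\delta\to0$ for each fixed $j$, uniformly in $\nu$ and $D$. The constants $C$ do not depend on $j$.

Since $K_j*\chi=\chi$ and $\Phi_j*\chi=0$, inequality (11) gives
$$\int\chi|W_j|=\int\chi W_j+o(1)=\|f_j\|^2-\int\chi\,dq+o(1).$$
Let $g_\sigma$ be the Gaussian density of variance $\sigma$ on $V$, and put $\bar f=g_\sigma*\mathbf f$. The Cauchy–Schwarz inequality gives $|\bar f|^2\le(g_\sigma*\bar\nu)(g_\sigma*q)$. For fixed $\sigma$, (8) gives $g_\sigma*\bar\nu=1+O^*(\delta)$. Also $g_\sigma*\chi\le(1+C\sqrt\sigma)\chi$ for $\sigma\le1$. Letting $\sigma=\sigma(\delta)$ tend to zero slowly enough, we obtain
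$$\|\bar f\|^2\le\int\chi\,dq+o(1)\le C,\qquad\|K_j*\bar f-f_j\|=o(1).$$
The second estimate holds because $K_j*g_\sigma\to K_j$ in the Schwartz space. Consequently
$$\int\chi|W_j|\le\|K_j*\bar f\|^2-\|\bar f\|^2+o(1).\tag{12}$$

**Step 5: Decay of high frequencies.** Put $h_j=\bar f-K_j*\bar f$. For $j\ge1$, write $\bar f=\ell+h$, where $\ell=K_{j-1}*\bar f$ and $h=h_{j-1}$. Then $K_j*\ell=\ell$ and $h_j=h-K_j*h$. The spectrum of $\chi\ell$ lies in the interior of $B(0,4^j)$, so $\int\chi\,\ell\cdot h_j=0$. It follows that
$$\|K_j*\bar f\|^2-\|\bar f\|^2=\|K_j*h\|^2-\|h\|^2.\tag{13}$$

The weight satisfies
$$|\sqrt\chi(u)-\sqrt\chi(v)|\le C|u-v|\,\langle u-v\rangle^{N/2}\sqrt\chi(v).$$
By Young's inequality, $\sqrt\chi\,(K_j*h)$ and $K_j*(\sqrt\chi\,h)$ differ by at most $C4^{-j}\|h\|$ in $L^2(du)$. Apply Plancherel's theorem to $\sqrt\chi\,h$, using $\widehat K_j^2+(1-\widehat K_j)^2\le1$. This gives
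$$\|K_j*h\|^2+\|h_j\|^2\le(1+C4^{-j})\|h\|^2.\tag{14}$$
Both tools hold for Hilbert-space-valued functions with the scalar constants, so $D$ does not enter.

Combining (12), (13) and (14),
$$\int\chi|W_j|+\|h_j\|^2\le C4^{-j}\|h_{j-1}\|^2+o(1).$$
Since $\|h_0\|^2\le C$, induction gives
$$\int\chi|W_j|+\|h_j\|^2\le a_j+o(1)\quad(j\ge1),\qquad a_j:=C^{j+1}2^{-j(j+1)}.\tag{15}$$

**Step 6: Return to pointwise bounds.** The functions $W_j$ and $f_j-f_{j-1}$ are unchanged by convolution with $K_{j+2}$. For $|u|\le1$ and $i\le2$, we have $|\nabla^iK_{j+2}(u-v)|\le C4^{j(m+i)}\chi(v)$. Moreover $\|f_j-f_{j-1}\|\le\|h_j\|+\|h_{j-1}\|+o(1)$. On the unit ball of $V$, (15) therefore gives
$$|W_j|\le C4^{jm}a_j+o(1),$$
$$\|f_j-f_{j-1}\|_{C^2}\le C4^{j(m+2)}\big(\sqrt{a_j}+\sqrt{a_{j-1}}\big)+o(1).$$
The main terms in the second bound are summable in $j$, and $\|f_0\|_{C^2}\le C$. Hence $\|f_J\|_{C^2}\le C+o(1)$ for each fixed $J$, with $C$ independent of $J$.

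Given $\theta\in(0,1)$, choose $J$ with $C4^{Jm}a_J\le\theta^4/2$. For all sufficiently small $\delta$, equation (10) gives $|f(y)-f_J(Py)|\le\theta^2$ on $\Sigma\cap B(0,1)$. Put $\mathbf A=\nabla f_J(0)$. Since $f(0)=0$, Taylor's theorem gives
$$|f(y)-\mathbf APy|\le C_2(\theta^2+|y|^2)$$
on that set, where $C_2\ge1$ depends only on $m$. After enlarging $C_2$, the same bound holds for $y\in\Sigma$ with $|y|\ge1$, because $|f(y)|\le2|y|^2$ there.

Let $V'=\{u+\delta\mathbf Au:u\in V\}$. For every $y\in\Sigma$,
$$\operatorname{dist}(y,V')\le\delta\,|f(y)-\mathbf APy|\le C_2\theta\delta\,\big(\theta+|y|^2/\theta\big).$$
Taking $\theta=1/(2C_2)$ gives $\beta_\nu(0,\theta)\le\delta/2$. ∎

### B.5 Blow-Ups Are Almost Uniform

For a point $x$, put $\mu_r=r^{-m}(T_{x,r})_\#\mu$. Let $\mathcal T_x$ be the set of weak limits of $\mu_r$ as $r\to0$.

**Lemma B.4.** *Assume (H) with $\varepsilon\le1/2$. For almost every $x$, the following statements hold.*

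*(a) We have $cG_*\le\Theta_*\le\Theta^*\le CG_*$ at $x$. The family $\{\mu_r\}$ is precompact, and the tangent measures at $x$ are the positive multiples of elements of $\mathcal T_x$.*

*(b) Each $\nu\in\mathcal T_x$ has $0$ in its support, and $\nu/\ell$ is $\varepsilon$-uniform for some $\ell\in[G_*(x),G^*(x)]$.*

*Proof.* The density bounds follow as in Lemma B.1(a). Since $\mu$ is finite, there is $C_x$ with $\mu(B(x,t))\le C_xt^m$ for all $t$. These facts give (a) and $0\in\operatorname{supp}\nu$. They also show that Gaussian integrals pass to weak limits of $\mu_r$.

Thus each $\nu\in\mathcal T_x$ satisfies $G_*(x)\le F^\nu_\tau(0)\le G^*(x)$ for all $\tau$. By (T), for each $z\in\operatorname{supp}\nu$, the function $\tau\mapsto F^\nu_\tau(z)$ also varies by a factor of at most $1+\varepsilon$.

The growth bound gives $F^\nu_\tau(z)-F^\nu_\tau(0)\to0$ as $\tau\to\infty$. So $\ell=\limsup_{\tau\to\infty}F^\nu_\tau(z)$ does not depend on $z$, and $(1+\varepsilon)^{-1}\le F^\nu_\tau(z)/\ell\le1+\varepsilon$. ∎

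### B.6 Proof of Proposition 3.7 (Flat Blow-Ups)

Let $\eta=\eta(m)>0$ be small. By Lemmas B.3 and B.4, we can choose $\delta_1$ so that, for almost every $x$, each $\nu\in\mathcal T_x$ has an $m$-dimensional subspace $W$ with two properties:

- $W\cap B(0,1)$ lies within $\eta$ of $\operatorname{supp}\nu$.
- $\operatorname{supp}\nu\cap B(0,4)$ lies within $\eta$ of $W$.

**Step 1: A compact set with uniform estimates.** Finite upper density gives $\mu\ll\mathcal H^m$. Suppose $\mu$ is not rectifiable. Remove a countable union of Lipschitz images of maximal $\mu$-measure. After multiplying $\mu$ by a constant, a part of the remainder with positive measure has $1\le G_*\le2$.

Within that part, choose a compact set $E$ with $\mu(E)>0$, and $r_0>0$, such that for all $x\in E$ and $r\le r_0$:

(i) $cr^m\le\mu(B(x,r))\le Cr^m$;

(ii) for some $m$-dimensional subspace $W$, we have $\mu(B(x+w,2\eta r))\ge c(\eta r)^m$ for every $w\in W\cap B(0,r)$.

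At almost every point of that part, (ii) holds for all small $r$. Otherwise a blow-up along the failing radii would contradict the first property above and Lemma B.1(a). By (i), $\mathcal H^m\le C\mu$ on $E$. So $E$ is purely unrectifiable and has finite $\mathcal H^m$ measure.

**Step 2: Cover the holes in a projection.** Translate so that $0\in E$ is a typical point, with $\mu(B(0,r)\setminus E)=o(r^m)$. Let $r\to0$ along a sequence for which $\mu_r\to\nu$. By (BF), there is a subspace $V$, as close as we wish to the subspace associated with $\nu$, such that $\mathcal H^m(PE)=0$.

Put $E'=E\cap B(0,4r)$. For small $r$ in the sequence, $E'$ lies within $3\eta r$ of $V$, by (i). Since $0$ is a density point of $E$, the set $V\cap B(0,r)$ also lies within $3\eta r$ of $E'$.

For almost every $v\in V\cap B(0,r)$, the number $\rho(v)=\operatorname{dist}(v,PE')$ therefore lies in $(0,3\eta r]$. Vitali's covering lemma gives points $v_i$, with $\rho_i=\rho(v_i)$, such that the balls $B(v_i,3\rho_i)\subset V$ are disjoint and $\sum_i\rho_i^m\ge cr^m$.

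Choose $x_i\in E'$ with $|Px_i-v_i|=\rho_i$. Then $|x_i|\le2r$. Apply (ii) at $x_i$ with radius $R_i=\rho_i/(4\eta)\le r$, and call the resulting subspace $W_i$. For $w\in W_i\cap B(0,R_i)$, the ball $B(x_i+w,\rho_i/2)$ lies in $B(0,4r)$ and has measure at least $c\rho_i^m$.

**Step 3: Each hole carries mass.** Let $S_i=B(0,4r)\cap P^{-1}B(v_i,3\rho_i)$. These sets are disjoint, and there are two cases.

If some $w\in W_i\cap B(0,R_i)$ has $P(x_i+w)=v_i$, then the corresponding ball misses $E$. Hence $\mu(S_i\setminus E)\ge c\rho_i^m$.

Otherwise, $P|_{W_i}$ has a singular value smaller than $4\eta$. Take a unit vector $e\in W_i$ with $|Pe|<4\eta$. The balls $B(x_i+2l\rho_ie,\rho_i/2)$, for integers $0\le l\le1/(8\eta)$, are disjoint and lie in $S_i$. Hence $\mu(S_i)\ge c\rho_i^m/\eta$.

Summing over both cases,
$$cr^m\le\sum_i\rho_i^m\le C\mu(B(0,4r)\setminus E)+C\eta\,\mu(B(0,4r))\le o(r^m)+C\eta r^m.$$
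This is impossible when $\eta$ is small in terms of $m$. ∎

### B.7 Proofs of Theorems 3.1 and 3.3

Fix a point $x$ at which (T) and Lemma B.4 hold.

**Case of non-integer $m$.** By Lemma B.1(a,b), every $\varepsilon$-uniform measure has flatness at least $c$ at all points and scales. Fix $\g=\gamma(m)$ small enough that Proposition 3.5(c) contradicts this. For large $C_m$, the assumption $\varepsilon\le e^{-C_mD}$ allows Proposition 3.5(b) to be applied to a normalized element of $\mathcal T_x$. This is a contradiction, so $m$ is an integer.

**Case of integer $m$.** Put $\delta=\min\{\delta_0,\theta\delta_1\}$. Fix $\gamma=\gamma(m)$ so that the bound in Proposition 3.5(c) is smaller than $\delta$. Choose $C_m$ so large that $\varepsilon\le e^{-C_mD}$ meets the requirements of Propositions 3.5, 3.6 and 3.7. Only Proposition 3.5(b) involves $D$.

By Proposition 3.5, an element of $\mathcal T_x$ has flatness below $\delta$ at some point and scale. By (T) and rescaling, some $\nu_0\in\mathcal T_x$ has $\beta_{\nu_0}(0,1)<\delta$.

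The function $\nu\mapsto\beta_\nu(0,1)$ is continuous on $\mathcal T_x$. Indeed, the uniform lower mass bound turns weak convergence into local Hausdorff convergence of supports, and $\operatorname{dist}(y,V)/(1+|y|^2)$ vanishes at infinity uniformly in $V$. By Tietze's theorem, extend this function continuously to $\tilde\beta$ on the compact metrizable closure of $\{\mu_r\}$.

For all sufficiently small $r$,
$$\tilde\beta(\mu_r)\le\delta\quad\Longrightarrow\quad\tilde\beta(\mu_{\theta r})\le\delta.$$
Otherwise a limit $\nu\in\mathcal T_x$ would satisfy $\beta_\nu(0,1)\le\delta\le\beta_\nu(0,\theta)$, contrary to Proposition 3.6. Since $\nu_0\in\mathcal T_x$, there is $r_1$ such that $\tilde\beta(\mu_{\theta^kr_1})\le\delta$ for all $k\ge0$.

Every $\nu\in\mathcal T_x$ consequently has $\beta_\nu(0,t)\le\delta$ for some $t\in[\theta,1]$. Since $t+|y|^2/t\le(1+|y|^2)/\theta$, we obtain
$$\beta_\nu(0,1)\le\delta/\theta\le\delta_1.$$
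Proposition 3.7 now proves Theorem 3.1.

**The dimension-free criterion.** Take $\varepsilon_m\le\gamma$, small enough for all the requirements above except that of Proposition 3.5(b). Under the hypotheses of Theorem 3.3, at almost every $x$, every tangent measure satisfies $|b_1(0)|\le\gamma$. By (T), it satisfies $|b_1|\le\gamma$ on its whole support. Proposition 3.5(c) then supplies $\nu_0$ directly, and the rest of the argument is unchanged. ∎
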